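# Optimal Estimation of Conditional Means with Cumulative Probability Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulative probability models (CPMs) relate a continuous outcome to covariates through an unspecified transformation, and the fit is routinely converted into a conditional mean on the original scale. Asymptotic theory obtained by censoring both tails does not cover this estimator. We analyze it without censoring and without any smoothness or growth condition on the transformation beyond the existence of the mean. Let $B_m$ be the conditional mean absolute change in the outcome caused by censoring it at its marginal $1/m$ and $1-1/m$ quantiles. We prove that the error of the CPM mean is of order at most $(n^{-1}\sum_{m=2}^nB_m^2)^{1/2}$, uniformly over transformations, and that this is the local minimax rate at every transformation. If $\sum B_m^2<\infty$, the estimator is asymptotically normal and efficient, and the usual Wald interval is valid. Otherwise its error multiplied by $n^{1/2}$ diverges. A finite variance is not necessary: with a probit link and normal covariates, the sharp moment threshold for the root-$n$ rate is $2/(1+R^2)$, where $R^2$ is the latent coefficient of determination. For regularly varying tails beyond the threshold, we derive the non-normal limit.

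## 1 Introduction

Skewed outcomes such as costs, biomarkers and survival times are usually transformed before they are regressed on covariates, yet the quantity to be reported is often a mean on the original scale. Returning to that scale has been studied for known transformations (Duan, 1983), for fitted power transformations (Taylor, 1986), and for nonparametrically estimated transformations under regularity conditions (Zhou et al., 2008).

Liu et al. (2017) advocated a procedure that needs no tuning. An ordinal regression is fitted with one category for each observed outcome, and the outcomes are averaged with their fitted conditional probabilities as weights. Li et al. (2022) proved consistency and asymptotic normality for this cumulative probability model (CPM) after censoring the outcome at two fixed bounds. As they pointed out, censoring sacrifices the conditional mean. Their simulations also raised a question: without censoring, the estimated transformation was visibly biased in the tails, but the conditional mean, which depends on those tails, behaved well. Recent work with CPMs still appeals to the theory for bounded outcomes (Wu et al., 2026).

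Other theory for untruncated transformation models concerns the coefficients and the transformation. Bickel and Ritov (1997) showed that the ranks retain the efficient information about the coefficients; see also Hoff and Basu (2026). Tong et al. (2019) proved consistency and asymptotic normality of maximum likelihood estimators under conditions on the error distribution. The mean poses a further difficulty. It multiplies the least stable fitted probabilities by the largest outcomes, and it may not be estimable at the root-$n$ rate at all. Without covariates the limits are known. The minimax rate under a bounded moment of order $s\le2$ is $n^{-(1-1/s)}$ (Devroye et al., 2016), and Dang et al. (2023) obtained the optimal rate in a neighborhood of each distribution. We know of no corresponding result for a model with an unknown transformation.

In this paper, we find the optimal rate for the conditional mean at every transformation and prove that the unmodified CPM attains it. The rate is the root mean square of the distortions caused by censoring at successively more extreme quantiles. We give a necessary and sufficient condition for root-$n$ convergence, and under that condition we prove efficiency and the validity of the standard error used in practice. The results cover the logit, probit and extreme value links. For the last two, the root-$n$ rate can hold when the conditional variance is infinite.

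## 2 Method

### 2.1 Cumulative Probability Models

We observe $n$ independent copies of $(Y,Z)$, where $Z\in R^p$ contains no intercept and

$$Y=H(T),\qquad T=\beta^\top Z+\epsilon. \tag{1}$$

The error $\epsilon$ is independent of $Z$ and has a known distribution function $G$. The unknown function $H$ is strictly increasing and left continuous. Thus $Y$ has no ties, but it need not have a density. With $A(y)=\sup\{t:H(t)\le y\}$, we have $P(Y\le y\mid Z)=G\{A(y)-\beta^\top Z\}$.

Let $Y_{(1)}<\dots<Y_{(n)}$ be the ordered outcomes and $Z_{(1)},\dots,Z_{(n)}$ the accompanying covariates. The CPM estimate $(\hat\alpha,\hat\beta)$ maximizes

$$l_n(\alpha,b)=\sum_{j=1}^n\log p_j,\qquad p_j=G(\alpha_j-b^\top Z_{(j)})-G(\alpha_{j-1}-b^\top Z_{(j)}), \tag{2}$$

over all $b\in R^p$ and $-\infty=\alpha_0<\alpha_1<\dots<\alpha_n=\infty$.

### 2.2 Conditional Means and the Effect of Censoring

Fix $z\in R^p$ and a known non-decreasing function $\kappa$. The target is $\mu=E\{\kappa(Y)\mid Z=z\}$. Our main interest is $\kappa(y)=y$; indicator functions give exceedance probabilities. We assume that $\kappa(Y)$ is non-degenerate and is integrable given $Z=z$. The CPM estimator is

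$$\hat\mu=\sum_{j=1}^n\kappa(Y_{(j)})\{G(\hat\alpha_j-\hat\beta^\top z)-G(\hat\alpha_{j-1}-\hat\beta^\top z)\}. \tag{3}$$

Its delta-method variance estimate is $\hat\sigma^2=\nabla\hat\mu^\top(-\nabla^2l_n)^{-1}\nabla\hat\mu$, with derivatives taken in $(\alpha_1,\dots,\alpha_{n-1},b)$ at the maximizer.

For $m\ge2$, let $L_m$ and $U_m$ be the marginal $1/m$ and $1-1/m$ quantiles of $\kappa(Y)$. Define

$$B_m=E\big[\{L_m-\kappa(Y)\}_++\{\kappa(Y)-U_m\}_+\mid Z=z\big],\qquad r_n=\Big(\frac1n\sum_{m=2}^nB_m^2\Big)^{1/2}. \tag{4}$$

The bounds come from the marginal distribution, which determines how far into the tails the sample reaches. The expectation is conditional, and measures how much the omitted tails matter at $z$. No data are censored in computing (3).

### 2.3 Asymptotic Results

Let $G$ have a positive density $g$, and put $\phi=-g'/g$.

**Condition 1.** The function $\phi$ is twice continuously differentiable, $\phi'>0$, and $\phi'+|\phi''|\le C(1+|\phi|)$ for some $C$.

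**Condition 2.** The matrix $\mathrm{var}(Z)$ is non-singular. Either $Z$ is bounded, or $\phi'$ and $\phi''$ are bounded and $Z$ is the sum of a bounded vector and an independent, possibly degenerate, normal vector.

Condition 1 holds for the logit, probit, log-log and complementary log-log links. The second alternative in Condition 2 is available for the first two. Neither condition involves $H$. Both are assumed from now on. Constants may depend on $G$, $\beta$, $z$ and the distribution of $Z$, but not on $H$ or $\kappa$.

**Theorem 1.** *With probability tending to one, (2) has a unique maximizer. For every $\varepsilon>0$ there are $C$ and $n_0$ such that, for all $n\ge n_0$ and all $H$ and $\kappa$,*
$$P(|\hat\mu-\mu|\le Cr_n)\ge1-\varepsilon.$$

The proofs are in the Appendix. The first step identifies the maximizer of (2) with the exact solution of a differential equation on the rank scale. We then expand the fitted conditional distribution function over its whole range. At the $k$th observation from either end, the remainder relative to the conditional tail probability is $O_p(k^{-0.6})$, uniformly in $k$. This bound does not tend to zero at the extremes. Because its exponent exceeds $1/2$, however, it can be integrated against any monotone function without loss of rate.

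We next show that $r_n$ cannot be improved. Let $\mathcal N(H)$ be the set of transformations $\tilde H$ under which, with $\beta$ unchanged, the distribution of $Y$ given $Z=z$ has a likelihood ratio in $[1/2,2]$ with respect to that under $H$.

**Theorem 2.** *There are $c,C>0$ such that, for all $n\ge4$, all $H$ and $\kappa$, and every estimator $\tilde\mu$,*
$$\sup_{\tilde H\in\mathcal N(H)}P_{\tilde H}\{|\tilde\mu-\mu(\tilde H)|\ge c\,r_n(H)\}\ge1/4.$$
*Moreover, $r_n(\tilde H)\le Cr_n(H)$ for every $\tilde H\in\mathcal N(H)$.*

The competing estimator may use knowledge of $\beta$ and of the center $H$. Theorems 1 and 2 therefore show that the CPM mean attains the minimax rate on every neighborhood $\mathcal N(H)$ simultaneously. This form of optimality follows Dang et al. (2023).

**Theorem 3.** *(a) Fix $H$ and $\kappa$. If*
$$\sum_{m=2}^\infty B_m^2<\infty, \tag{5}$$
*then $\hat\mu$ is regular and asymptotically linear, $n^{1/2}(\hat\mu-\mu)\to N(0,\sigma^2)$ in distribution, and $n\hat\sigma^2\to\sigma^2$ in probability. Here $\sigma^2\in(0,\infty)$ is the semiparametric efficiency bound. If (5) fails, then $n^{1/2}|\hat\mu-\mu|\to\infty$ in probability.*

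*(b) Allow $H$ and $\kappa$ to depend on $n$. If*
$$B_{\lceil\delta n\rceil}/r_n\to0\quad\text{for every }\delta\in(0,1), \tag{6}$$
*then $(\hat\mu-\mu)/\hat\sigma\to N(0,1)$ in distribution, and $\hat\sigma/r_n$ is bounded away from zero and infinity in probability.*

For fixed $H$ and $\kappa$, condition (6) is equivalent to $B_n=o(r_n)$, because $r_{\lceil\delta n\rceil}^2\le r_n^2/\delta$. It follows from (5) since $B_m$ is non-increasing. It also covers some cases with infinite $\sum B_m^2$, such as $B_m\asymp m^{-1/2}$, where the Wald interval is valid and has length of order $(\log n/n)^{1/2}$.

With heavier tails, the largest observations determine the limit. Write $P_m^+=P(Y>U_m\mid Z=z)$.

**Theorem 4.** *Let $\kappa(y)=y$. Suppose that $P_m^+$ and $U_m$ vary regularly in $m$ with indices $-a$ and $\xi>0$, where $a-1/2<\xi<a$. Suppose also that $E\{(L_m-Y)_+\mid Z=z\}$ is square summable in $m$. Then, for a unit-rate Poisson process $N$,*
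$$\frac{\hat\mu-\mu}{U_nP_n^+}\ \to\ \xi\int_0^\infty\{N(x)^a-x^a\}x^{-\xi-1}\,dx$$
*in distribution. The limit is not normal.*

## 3 Examples

### 3.1 Outcomes with a Bounded Moment

Let $\kappa(y)=y$ and $P_m=P(Y\notin[L_m,U_m]\mid Z=z)$. This probability does not depend on $H$. For $s>1$, let $\mathcal M_s=\{H:E(|Y|^s\mid Z=z)\le1\}$. Rates below are in probability, as in Theorems 1 and 2.

**Corollary.** *The estimator $\hat\mu$ attains the minimax rate over $\mathcal M_s$ for every $s>1$. If $P_m=m^{-a+o(1)}$, this rate is $n^{-1/2}$ when $a(1-1/s)>1/2$, and $n^{-a(1-1/s)+o(1)}$ otherwise.*

*Proof.* If $H\in\mathcal M_s$, then $\mathcal N(2^{-1/s}H)\subset\mathcal M_s$. By Theorems 1 and 2, the minimax rate is therefore $\sup_{\mathcal M_s}r_n$, and $\hat\mu$ attains it. The marginal median $L_2$ is bounded over $\mathcal M_s$, because $Y$ falls on each side of it with a fixed positive conditional probability. Hölder's inequality then gives $B_m\le CP_m^{1-1/s}$. Conversely, take $H$ close to zero between the two $1/n$ quantiles, with jumps of size $cP_n^{-1/s}$ just outside them. Then $r_n\ge B_n/2\ge c'P_n^{1-1/s}$. ∎

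### 3.2 The Standard Links

By Lemma 1(d) below, $P_m^+$ varies regularly with index $-a$ whenever the limit

$$a=\lim_{t\to\infty}\frac{\phi(t-\beta^\top z)}{E\{\phi(\epsilon)\mid T=t\}}$$

exists. The lower tail is analogous. The denominators needed here are computed in the proof of that lemma.

*Logit link.* The conditional and marginal tails of $T$ are both of order $e^{-|t|}$, so $a=1$. By Hardy's inequality, (5) holds exactly when $\mathrm{var}(Y\mid Z=z)<\infty$.

*Probit link.* Let $\tau^2$ be the variance of the normal part of $\beta^\top Z$, and put $R^2=\tau^2/(1+\tau^2)$. For normal $Z$, this is the latent coefficient of determination. We have $E(\epsilon\mid T=t)=t/(1+\tau^2)+O(1)$, so $a=1/(1-R^2)$ in both tails. The minimax rate over $\mathcal M_s$ is $n^{-1/2}$ when

$$s>\frac{2}{1+R^2},$$

and it is polynomially slower when the inequality is reversed.

For instance, with $R^2=1/2$ and $s=3/2$, the CPM converges at rate $n^{-1/2}$. The minimax rate from $n$ outcomes all sampled at $Z=z$ is only $n^{-1/3}$. When $R^2>1/3$, condition (5) can hold even though $E|Y|=\infty$. An example is an $H$ that is bounded below and equals $\exp\{t^2/(2s)\}$ for large $t$, with $2/(1+R^2)<s<a$.

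The simulation design of Li et al. (2022) has one binary and one normal covariate, with $\tau^2=1/4$. The threshold is $5/3$, and their lognormal outcome satisfies (5). Theorem 3 thus explains the agreement in their Table 1 between the standard deviation of the estimated mean and its average standard error (0.081 and 0.083 at $n=1000$).

*Proportional hazards.* Let $G(t)=1-\exp(-e^t)$, let $Z$ be bounded, and let $Y\ge0$. The lower tail contributes $O(1/m)$ to $B_m$. In the upper tail, $a=\exp(\operatorname{ess\,sup}\beta^\top Z-\beta^\top z)$, the hazard ratio of $z$ against the lowest-risk subjects. The proof of the Corollary gives the same rates, with this $a$, for non-negative outcomes. At a hazard ratio of 2, any moment of order above $4/3$ suffices for efficient root-$n$ estimation of mean survival from uncensored data.

### 3.3 Exceedance Probabilities and Quantiles

Take $\kappa(y)=I(y>y_n)$, with $y_n$ above the marginal median and $nP(Y>y_n)\to\infty$. Then (6) holds and

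$$r_n\asymp P(Y>y_n\mid Z=z)\,\{nP(Y>y_n)\}^{-1/2}.$$

Conditional probabilities as small as $n^{-a+\varepsilon}$ are therefore estimated with vanishing relative error and valid Wald intervals. When $a>1$, these can be far smaller than $1/n$. Inverting the Wald tests at fixed thresholds gives asymptotically valid confidence sets for conditional quantiles, with no density assumption.

## 4 Discussion

We have shown that one sequence, the distortion $B_m$ caused by censoring, governs estimation of a conditional mean in a CPM. It determines the best possible rate, whether that rate is root-$n$, and a condition under which the routine standard error is valid. The uncensored estimator attains the best rate without knowledge of the tails, so no choice of censoring bounds can improve its local minimax order.

The gain over the usual requirement of two moments has a simple source. The largest outcomes belong to subjects with large linear predictors. They reveal $H$ at levels that a subject with covariates $z$ reaches with probability about $n^{-a}$. This relies on the model being correct in the tails, and the contrast between the logit and probit links shows that the choice of link matters there.

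Our results assume a correctly specified model, a fixed number of covariates and no ties. We have not shown that (6) is necessary for Wald coverage, and we do not construct confidence intervals in the setting of Theorem 4.

Several ingredients of the proofs are classical. The Sturm–Liouville form of the information appears in Bickel et al. (1993) and Bickel and Ritov (1997). Weighting remainders by the distance from the sample extremes follows Csörgő et al. (1986). The separation into a Gaussian center and Poisson extremes is familiar for L-statistics (Mason and Shorack, 1992).

## 5 Appendix

### A.1 Notation and Preliminary Lemmas

Let $F$, $f$ and $Q$ be the distribution function, density and quantile function of $T$, and let $V=F(T)$. The variables $(V_i,Z_i)$ determine $(\hat\alpha,\hat\beta)$, and their distribution does not involve $H$ or $\kappa$. Write $E_x$ and $P_x$ for expectation and probability given $V=x$. Put $\Lambda=1+|\phi|$, $\phi_+=g/(1-G)$, $\phi_-=-g/G$ and $X=(1,-Z^\top)^\top$, with coordinates numbered from zero. For $0<x<1$, define

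$$\omega=\min(x,1-x),\quad k=\max(1,n\omega),\quad W=f(Q(x)),\quad\lambda=\Lambda(Q(x)),$$
$$\bar\phi=E_x\phi(\epsilon),\quad q=E_x\{XX^\top\phi'(\epsilon)\},\quad G_z=G(Q(x)-\beta^\top z),\quad g_z=g(Q(x)-\beta^\top z).$$

Let $\pi=G_z$ for $x<1/2$ and $\pi=1-G_z$ for $x\ge1/2$. Let $J=[1/n,1-1/n]$. The *cells* are the intervals $((j-1)/n,j/n]$. The *blocks* are the intervals $[2^{-j-1},2^{-j})$ and $[1-2^{-j},1-2^{-j-1})$, $j\ge1$. For a block $D$, put $k_D=n|D|$ and $\lambda_D=\sup_D\lambda$.

For a signed measure $m$, let $\mathcal Tm(x)=m(x,1)$ if $x\ge1/2$, and $\mathcal Tm(x)=-m(0,x]$ otherwise. A function is identified with the measure having that density. By Fubini's theorem,

$$\int v\,dm=v(1/2)\,m(0,1)+\int v'\,\mathcal Tm\,dx. \tag{A.1}$$

We use three conventions.

- For functions, $\xi_n=O_p(a_n)$ on a set means that the supremum of $|\xi_n|/a_n$ over the set is $O_p(1)$. The symbols $o_p$ and $\asymp_p$ are read in the same way.
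- Bounds for vectors and matrices built from $X$ are entrywise, with one extra factor $\lambda$ for each factor $Z$ in the entry.
- When the two tails are handled alike, we treat the upper one.

**Lemma 1.**

*(a) $\log\Lambda$ is Lipschitz. As $t\to\pm\infty$, we have $\phi'=o(\Lambda^2)$, $\phi_\pm\sim\phi$ and $\phi_\pm'=o(\Lambda^2)$.*

*(b) $E_x\{|Z|^s+\Lambda(\epsilon)^s\}\le C_s\lambda^s$ for all $s>0$. As $x\to1$, we have $\bar\phi\asymp\lambda$, and in $P_x$-probability $\epsilon\to\infty$ and $\phi(\epsilon)/\bar\phi\to1$. The mirror statements hold as $x\to0$.*

*(c) $W'=-\bar\phi$, $W\asymp\omega\lambda$ and $\lambda\le C\log(1/\omega)$. At both endpoints, $\lambda$ and $|\bar\phi|$ vary slowly and $q=o(\lambda^2)$. Both $q$ and $E_x\{X\phi(\epsilon)\}$ are $O(\lambda)$, with derivatives $O(\lambda/\omega)$.*

*(d) $g_z\asymp\lambda\pi$, and $|(\log\pi)'|\asymp1/\omega$ on each side of $1/2$. As $x\to1$, $\omega|(\log\pi)'|\sim\phi(Q-\beta^\top z)/\bar\phi$.*

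*Proof.* (a) The bound $\phi'\le C\Lambda$ gives the first claim, and also the second if $\phi(\infty)=\infty$. If $\phi(\infty)<\infty$, then $\phi'$ is integrable and Lipschitz on $[0,\infty)$, so it tends to zero. Since $\phi(\infty)>0$ and $(g/\phi)'=-g(1+\phi'/\phi^2)$, we get $\phi_+\sim\phi$. Finally, $\phi_+'=\phi_+(\phi_+-\phi)$.

(b) Put $t=Q(x)$. Suppose first that $\eta=\beta^\top Z$ is bounded, with essential supremum $\bar\eta$. Any normal part of $Z$ is then independent of $T$, and $\Lambda(\epsilon)\asymp\lambda$. The claims are immediate if $\phi(\infty)<\infty$. Otherwise, for $\delta>0$ and large $t$,
$$P_x(\eta<\bar\eta-2\delta)\le e^{-\delta\phi(t-\bar\eta)}/P(\eta>\bar\eta-\delta)\to0.$$
Hence $\phi(\epsilon)/\phi(t-\bar\eta)$ is bounded and tends to one in probability.

In the remaining case $\phi$ is Lipschitz and $\eta=\eta_1+\eta_2$, where $\eta_1$ is bounded and $\eta_2\sim N(0,\tau^2)$ with $\tau>0$. Let $e(t)$ solve $e+\tau^2\phi(e)=t$; this function is Lipschitz and tends to infinity with $t$. Given $T=t$ and $\eta_1$, the negative log density of $\epsilon$ has second derivative at least $\tau^{-2}$ and is minimized at $e(t-\eta_1)$. Therefore, in every $L_s(P_x)$,
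$$\epsilon=e(t)+O(1),\qquad\phi(\epsilon)=\phi(e(t))+O(1),\qquad\eta_2=\tau^2\phi(e(t))+O(1).$$
For large $t$, $0<\phi(e(t))\le\phi(t)\le(1+C\tau^2)\phi(e(t))$. The normal part of $Z$ is a multiple of $\eta_2$ plus a vector independent of $T$. These facts give (b), using $\phi(\epsilon)\to\phi(\infty)$ and uniform integrability when $\phi(\infty)<\infty$.

(c) We have $f'/f=-E\{\phi(\epsilon)\mid T=t\}$, so $W'=-\bar\phi$. By (a) and (b), $-(f/\Lambda)'\asymp f$ for large $t$, and integration gives $W\asymp\omega\lambda$. Hence $|\lambda'|\le\phi'(Q)/W$ is both $O(1/\omega)$ and $o(\lambda/\omega)$. For smooth $\psi(T,Z)$,
$$W\,\partial_xE_x\psi=E_x\partial_T\psi-\mathrm{cov}_x\{\psi,\phi(\epsilon)\}.$$
This gives the derivative bounds. Parts (a) and (b) and uniform integrability give $q=o(\lambda^2)$ and $\mathrm{var}_x\phi(\epsilon)=o(\lambda^2)$. Thus $\bar\phi'=o(\lambda/\omega)$, and $|\bar\phi|$ varies slowly.

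(d) Use $\phi_\pm\sim\phi$, $|\pi'|=g_z/W$, and $W=\int_x^1\bar\phi\sim\omega\bar\phi$. ∎

Slow variation gives Potter's bounds (Bingham et al., 1987). If $x,y$ lie on the same side of $1/2$ and $\omega(y)\le\omega(x)$, then $\lambda(y)/\lambda(x)$ and its reciprocal are at most $C_\varepsilon\{\omega(x)/\omega(y)\}^\varepsilon$. We use this without comment to take powers of $\lambda$ outside integrals and geometric sums.

Let $F_n$ be the empirical distribution function of the $V_i$, and $\chi_n(x)=F_n(x)-x$. For a function $\psi$ of $(V,Z)$, let $\psi^\circ(x)$ be its value for the subject of rank $\lceil nx\rceil$, and put
$$\bar\psi=E_x\psi,\qquad\nu_\psi=n^{-1}\sum_i\psi(V_i,Z_i)\delta_{V_i}-\bar\psi\,dx.$$
Uniform order statistics are ratios of partial sums of exponential variables. The law of the iterated logarithm for those sums gives, on $(0,1)$,

$$\omega(V^\circ)\asymp_pk/n,\qquad V^\circ-x=O_p(k^{0.55}/n),\qquad\chi_n=O_p(\omega k^{-0.45}). \tag{A.2}$$

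**Lemma 2.** *Suppose $E_x\psi^4\le C\lambda^{4s}$.*

*(a) $\mathcal T\nu_\psi=O_p(\omega\lambda^sk^{-0.45})$ on $(0,1)$.*

*(b) For fixed $M$, $\sup_I|\nu_\psi(I)|=O_p(\omega\lambda^sk^{-0.6})$ on $J$. Here $I$ ranges over intervals, including single points, contained in $[x-M\omega k^{-0.45},x+M\omega k^{-0.45}]$.*

*(c) $\mathcal T(1_J|\psi^\circ|\lambda^{s'}k^{-\gamma})=O_p(\omega\lambda^{s+s'}k^{-\gamma})$ on $J$, for real $s'$ and $0\le\gamma<1$.*

*(d) On $J$, $x-V^\circ=\chi_n+O_p(\omega k^{-0.6})$. If $|\bar\psi'|\le C\lambda^s/\omega$, then also*
$$\mathcal T(\psi^\circ-\bar\psi)=\mathcal T\nu_\psi+\bar\psi\chi_n+O_p(\omega\lambda^sk^{-0.6}).$$

*Proof.* For an interval $I'$, symmetrization and Doob's inequality give
$$E\sup_{I\subset I'}|n\nu_\psi(I)|^4\le C\Big\{\Big(n\int_{I'}\lambda^{2s}\Big)^2+n\int_{I'}\lambda^{4s}\Big\}.$$
Let $D$ be a block meeting $J$. For (a), take $I'$ to be $D$ together with the tail beyond it. The bound is $C\lambda_D^{4s}k_D^2$, which is summable over $D$, uniformly in $n$, after division by $(\lambda_D^sk_D^{0.55})^4$. This proves (a) on $J$. Outside $J$, we have $\mathcal T\bar\psi=O(\omega\lambda^s)$. The empirical part there is $O_p\{\lambda(1-1/n)^s/n\}$, and it vanishes beyond $V_{(n)}$, where $1-V_{(n)}\asymp_p1/n$.

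For (b), divide $D$ into $\lceil k_D^{0.45}\rceil$ equal intervals and enlarge each by $CM|D|k_D^{-0.45}$. Each enlarged interval gives a bound $C_M\lambda_D^{4s}k_D^{1.1}$. Their sum, divided by $(\lambda_D^sk_D^{0.4})^4$, is $O(k_D^{-0.05})$, which is again summable.

Part (a) for $|\psi|$, together with (A.2), gives $\int_{D\cap J}|\psi^\circ|=O_p(|D|\lambda_D^s)$ uniformly in $D$. Summing over blocks proves (c).

For (d) and $x\ge1/2$, up to an error of at most $|\psi^\circ(x)|/n=|\nu_\psi\{V^\circ(x)\}|$,
$$\mathcal T(\psi^\circ-\bar\psi)(x)=\nu_\psi(V^\circ(x),1)+\int_{V^\circ(x)}^x\bar\psi.$$
By (b) and (A.2), this is $\mathcal T\nu_\psi+\bar\psi\,(x-V^\circ)+O_p(\omega\lambda^sk^{-0.6})$. The case $\psi=1$ gives the first claim, and substitution gives the second. ∎

We represent perturbations of the parameters by $\theta=(v,h)$, where $v$ is locally absolutely continuous on $(0,1)$ and $h\in R^p$. Write $\theta(x)=(v(x),h^\top)^\top$. The score and the information form are
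$$S_\theta=(Wv')(V)-\phi(\epsilon)X^\top\theta(V),\qquad\mathcal I(\theta,\tilde\theta)=\int W^2v'\tilde v'+\int\tilde\theta^\top q\theta.$$
Put $\mathcal I(\theta)=\mathcal I(\theta,\theta)$ and $\mathcal H=\{\theta:\int W^2v'^2<\infty\}$.

For $0<\gamma<1$, let $\mathcal X_\gamma$ and $\mathcal Y_\gamma$ be the Banach spaces of perturbations $\theta$, and of pairs $(R,c)$ consisting of a function and a vector in $R^{p+1}$, with norms
$$\|\theta\|_\gamma=|\theta(1/2)|+\operatorname{ess\,sup}\omega^\gamma W|v'|,\qquad\|(R,c)\|_\gamma=|c|+\operatorname{ess\,sup}\omega^\gamma|R|/W.$$
Integration gives

$$W|v'|+\lambda|v|+\lambda^2|h|\le C\|\theta\|_\gamma\,\omega^{-\gamma}. \tag{A.3}$$

Define $\mathcal L\theta=\big(W^2v'+\mathcal T(q\theta)_0,\ \int q\theta\big)$. If $\gamma<1/2$, then $\mathcal X_\gamma\subset\mathcal H$. For such $\theta$ with $\mathcal L\theta=(R,c)$, (A.1) gives

$$\mathcal I(\theta,\tilde\theta)=\int\tilde v'R+\tilde\theta(1/2)^\top c,\qquad\tilde\theta\in\mathcal H. \tag{A.4}$$

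**Lemma 3.** *(a) On $\mathcal H$, we have $\mathcal I(\theta)\asymp|\theta(1/2)|^2+\int W^2v'^2$ and*

$$\sum_D|D|\sup_D(\lambda|v|+\lambda^2|h|)^2\le C\mathcal I(\theta). \tag{A.5}$$

*Pairs with smooth compactly supported $v$ are dense in $\mathcal H$. Also $ES_\theta=0$ and $ES_\theta^2=\mathcal I(\theta)$.*

*(b) For every $\gamma\in(0,1)$, the map $\mathcal L:\mathcal X_\gamma\to\mathcal Y_\gamma$ is bounded and has a bounded inverse.*

*Proof.* (a) Put $w_D^2=\int_DW^2v'^2$. The oscillation of $v$ on $D$ is at most $Cw_D/(|D|^{1/2}\lambda_D)$. Hence
$$|D|^{1/2}\lambda_D\sup_D|v-v(1/2)|\le C\sum_{D'}(|D|/|D'|)^{1/4}w_{D'},$$
where $D'$ runs over the blocks from $1/2$ to $D$. Young's convolution inequality gives (A.5) with $|\theta(1/2)|^2+\int W^2v'^2$ on the right, and hence the upper bound for $\mathcal I$. The lower bound follows because $\int_{1/4}^{3/4}q$ is positive definite and $|\theta(x)-\theta(1/2)|^2\le C\int W^2v'^2$ on $[1/4,3/4]$.

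By (A.5), cutting $v$ off linearly across remote blocks changes it arbitrarily little in this norm. Smoothing then gives density. For smooth compactly supported $v$, the identities for $S_\theta$ follow by integrating by parts given $Z$, using $g'=-g\phi$ and $(g\phi)'=g(\phi'-\phi^2)$. They extend to $\mathcal H$ by (A.5) and Lemma 1(b).

(b) The map $\mathcal L_0\theta=(W^2v',\theta(1/2))$ is an isometry onto $\mathcal Y_\gamma$. On the unit ball, the functions $\mathcal T(q\theta)_0$ are uniformly $o(W\omega^{-\gamma})$ at the endpoints, by Lemma 1(c) and (A.3). Away from the endpoints they are uniformly Lipschitz on each side of $1/2$. Thus $\mathcal L-\mathcal L_0$ is compact, and its range lies in the closure of the pairs with compactly supported $R$. In particular, $\mathcal L$ is Fredholm of index zero.

For $\gamma<1/2$, it is injective by (A.4) and (a), and so invertible. For $\gamma\ge1/2$, its range is closed and contains $\mathcal Y_{0.3}$. The range therefore contains that of $\mathcal L-\mathcal L_0$, and hence that of $\mathcal L_0$. So $\mathcal L$ is onto, and again invertible. ∎

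### A.2 Proof of Theorem 1

The proof has four steps. We (I) rewrite the likelihood equations as a differential equation, (II) expand that equation at the true parameter, (III) solve it by contraction, and (IV) integrate the resulting expansion.

**Proof of (I).** Let $\bar x$ be the point of $J$ nearest to $x$. Let $\phi_x$ stand for $\phi_-$, $\phi$ or $\phi_+$ according as $x$ lies below, in or above $J$. Define
$$\Delta_\theta(x)=Q(\bar x)-T^\circ(x)+X^\circ(x)^\top\theta(\bar x),\qquad\Phi_\theta(x)=\phi_x\{\epsilon^\circ(x)+\Delta_\theta(x)\},$$
$$\Psi_n(\theta)=\Big(\mathcal T\Phi_\theta-\frac{W}{1+Wv'},\ \int_0^1X^\circ\Phi_\theta\Big).$$
Let $\Pi$ multiply the first component of a pair by $1_J$.

Suppose $\Pi\Psi_n(\hat\theta)=0$ and $|W\hat v'|\le1/2$ on $J$. Put $\alpha=Q+\hat v$, $\alpha_j=\alpha(j/n)$ and $b=\beta+\hat h$. We show that these values maximize (2).

Since $\int\Phi_{\hat\theta}=0$, the function $w=\mathcal T\Phi_{\hat\theta}$ is continuous, and $w=1/\alpha'>0$ on $J$. On the $j$th cell, $1<j<n$, we have $(\log w)'=\{\log g(\alpha-b^\top Z_{(j)})\}'$. Thus $g(\alpha-b^\top Z_{(j)})\alpha'$ is constant there, and integration shows that it equals $np_j$. Consequently
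$$nw\Big(\frac jn\Big)=\frac{g(\alpha_j-b^\top Z_{(j)})}{p_j},\qquad nw\Big(\frac{j-1}n\Big)=\frac{g(\alpha_{j-1}-b^\top Z_{(j)})}{p_j}.$$
These identities also hold for $j=1,n$, by the definition of $\phi_\pm$. They give $\partial l_n/\partial\alpha_j=0$ and $\partial l_n/\partial b=n\int Z^\circ\Phi_{\hat\theta}=0$. The function (2) is concave when $g$ is log-concave (Pratt, 1981), so this point is a maximizer.

The Hessian has a similar representation. By Jensen's inequality, for $1<j<n$,
$$\log(np_j)=\max\ n\int_{(j-1)/n}^{j/n}\log\{g(\alpha-b^\top Z_{(j)})\alpha'\}\,dx,$$
where the maximum is over increasing functions with the given end values. It is attained when the integrand is constant. Hence the quadratic form of $-\nabla^2l_n$ in the direction $(\dot\alpha,h)$ equals $n\inf\hat{\mathcal I}(v,h)$, the infimum being over $v$ with $v(j/n)=\dot\alpha_j$, where

$$\hat{\mathcal I}(\theta)=\int_J\frac{W^2v'^2}{(1+W\hat v')^2}+\int_{J^c}W^2v'^2+\int_0^1\phi_x'(\epsilon^\circ+\Delta_{\hat\theta})\{X^{\circ\top}\theta(\bar x)\}^2dx. \tag{A.6}$$

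Indeed, differentiating twice along $(\alpha+tv,b+th)$ gives one inequality. Differentiating along the cellwise maximizers, which depend smoothly on the end values and $b$, gives equality. The integral over $J^c$ vanishes when $v$ is extended by constants.

All terms in (A.6) are non-negative. With probability tending to one, $X_{(2)},\dots,X_{(n-1)}$ span $R^{p+1}$. The Hessian is then negative definite and the maximizer is unique.

**Proof of (II).** By (A.2), Lemma 2(d) and $|Q''|\le C/(\omega^2\lambda)$, on $J$ we have
$$\Delta_0=O_p(k^{-0.45}/\lambda),\qquad\Delta_0=\chi_n/W+O_p(k^{-0.6}/\lambda).$$

Consider first the top $M$ subjects, for fixed $M$, and put $\lambda_n=\lambda(1-1/n)$. Conditioning on the $V_i$ and applying Lemma 1 shows that these subjects have $\epsilon\to\infty$ in probability, $|Z|=O_p(\lambda_n)$ and $\phi(\epsilon)=\{1+o_p(1)\}\bar\phi(1-1/n)$. Also, $\phi'$ and $\phi_+'$ are $o_p(\lambda_n^2)$ within any bounded distance of their errors. Since $\Delta_0=O_p(1/\lambda_n)$ on their cells, $\Phi_0=\{1+o_p(1)\}\bar\phi(1-1/n)$ there. As $W\sim\omega\bar\phi$,

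$$\mathcal T\Phi_0-W=o_p(W)\quad\text{on }J\cap\{k\le M\}. \tag{A.7}$$

Now let $\psi=X\phi(\epsilon)$, and let $q_0$ be column zero of $q$. Taylor's formula gives
$$X^\circ\Phi_0=\psi^\circ+1_JX^\circ\phi'(\epsilon^\circ)\Delta_0+\text{remainder}.$$
On $J$, the remainder is $O_p(1)|X^\circ|\Lambda(\epsilon^\circ)\Delta_0^2$ entrywise. Its integral over the last cell is $O_p(\lambda_n/n)$. By Lemma 2(c), its image under $\mathcal T$ is $O_p(\omega\lambda k^{-0.9})$ on $J$.

Given the $V_i$, the integrals of $\{X^\circ\phi'(\epsilon^\circ)-q_0(V^\circ)\}\Delta_0$ over the interior cells are independent and centered, with variances $O_p(n^{-2}k^{-0.9})$. Kolmogorov's inequality, applied block by block, bounds their partial sums from the nearer end by $O_p(k^{0.4}/n)$. Incomplete cells are covered by Lemma 2(b). We may therefore replace $X^\circ\phi'(\epsilon^\circ)\Delta_0$ by $q_0(V^\circ)\Delta_0=q_0\chi_n/W+O_p(k^{-0.6})$. With Lemma 2(d), this yields, on $J$,
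$$\mathcal T(X^\circ\Phi_0-\bar\psi)=\mathbf R_n+O_p(\omega\lambda k^{-0.6}),\qquad\mathbf R_n=\mathcal T\nu_\psi+\bar\psi\chi_n+\mathcal T(q_0\chi_n/W).$$
Moreover, $\mathbf R_n=O_p(\omega\lambda k^{-0.45})$ on all of $(0,1)$.

Let $y_n$ be the pair consisting of coordinate zero of $\mathbf R_n$ and the jump of $\mathbf R_n$ at $1/2$. Since $\mathcal T\bar\phi=W$ and $\int\bar\psi=0$, the pair $\Psi_n(0)$ is formed in the same way from $\mathcal T(X^\circ\Phi_0-\bar\psi)$. Hence

$$\|\Pi\Psi_n(0)-y_n\|_{0.6}=O_p(n^{-0.6}),\quad\|y_n\|_{0.3}=O_p(n^{-0.3}),\quad\|\Pi\Psi_n(0)\|_{0.3}=o_p(n^{-0.3}). \tag{A.8}$$

For the last claim, use (A.7) where $k\le M$, use $k^{-0.45}\le M^{-0.15}k^{-0.3}$ elsewhere, and let $M\to\infty$.

**Proof of (III).** Choose $\delta_n\to0$ so slowly that $\|\Pi\Psi_n(0)\|_{0.3}=o_p(\delta_nn^{-0.3})$. All bounds in this step are uniform over the ball $\|\theta\|_{0.3}\le\delta_nn^{-0.3}$. By (A.3), on $J$,
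$$|Wv'|\le\delta_nk^{-0.3},\qquad|\Delta_\theta-\Delta_0|\le C\delta_nk^{-0.3}\lambda^{-1}(1+|Z^\circ|/\lambda).$$
Also $\sup|\Delta_\theta|=O_p(1)$, because $\max_i|Z_i|=o_p(n^{0.3})$.

Let $N_\theta$ be the image of the matrix measure $X^\circ X^{\circ\top}\phi_x'(\epsilon^\circ+\Delta_\theta)\,dx$ under $x\mapsto\bar x$, minus $q\,dx$. Apply Lemma 2(a),(d) to $XX^\top\phi'(\epsilon)$, and Lemma 2(c) to the bound
$$|\phi'(\epsilon^\circ+\Delta_\theta)-\phi'(\epsilon^\circ)|\le O_p(1)\Lambda(\epsilon^\circ)|\Delta_\theta|.$$
The last cell contributes $o_p(\lambda_n^2/n)$. We obtain $\mathcal TN_\theta=O_p\{\omega\lambda^2(k^{-0.45}+\delta_nk^{-0.3})\}$ on $J$. On $\{k\le M\}$, the bounds for the extreme subjects in (II) and $q=o(\lambda^2)$ give $\mathcal TN_\theta=o_p(\omega\lambda^2)$. Outside $J$, only the term involving $q$ is present. Letting $M\to\infty$, we conclude that

$$\mathcal TN_\theta=o_p(\omega\lambda^2k^{-0.3})\quad\text{on }(0,1). \tag{A.9}$$

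On $J$, the derivative of $\Psi_n-\mathcal L$ at $\theta$ in the direction $\tilde\theta$ is
$$\Big(W^2\tilde v'\{(1+Wv')^{-2}-1\}+\mathcal T(N_\theta\tilde\theta)_0,\ \int dN_\theta\,\tilde\theta\Big).$$
Integration by parts gives $\mathcal T(\tilde vm)=\tilde v\,\mathcal Tm+\mathcal T(\tilde v'\mathcal Tm)$. Using this with (A.1), (A.3) and (A.9), we find

$$\|\Pi\{\Psi_n'(\theta)-\mathcal L\}\tilde\theta\|_{0.6}\le o_p(n^{-0.3})\,\|\tilde\theta\|_{0.3}. \tag{A.10}$$

Note that $\|\Pi y\|_{0.3}\le n^{0.3}\|\Pi y\|_{0.6}$. By Lemma 3(b), the map
$$\theta\mapsto-\mathcal L^{-1}\Pi\{\Psi_n(\theta)-\mathcal L\theta\}$$
therefore has Lipschitz constant $o_p(1)$ on the ball. With probability tending to one, it maps the ball into itself and has a fixed point $\hat\theta$. Applying $\Pi\mathcal L$ to the fixed-point equation gives $\Pi\Psi_n(\hat\theta)=0$. By (I), $\hat\theta$ yields the unique maximizer of (2).

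Put $\theta_n=(v_n,h_n)=-\mathcal L^{-1}y_n$. Then (A.8) and (A.10) give

$$\|\hat\theta\|_{0.3}=o_p(n^{-0.3}),\quad\|\theta_n\|_{0.3}=O_p(n^{-0.3}),\quad\|\hat\theta-\theta_n\|_{0.6}=O_p(n^{-0.6}). \tag{A.11}$$

**Proof of (IV).** Define
$$\hat G_z(x)=G(\hat\alpha_{nF_n(x)}-\hat\beta^\top z),\qquad\zeta_n=g_z\,(\chi_n/W+v_n-h_n^\top z).$$
On $[V_{(1)},V_{(n)})$, we have $\hat\alpha_{nF_n}=(Q+\hat v)(F_n)$ and $\omega(F_n)\asymp_p\omega\asymp_pk/n$. By (A.2), (A.3) and (A.11), the difference $\hat\alpha_{nF_n}-Q-\hat h^\top z$ is $O_p(k^{-0.3}/\lambda)$ there, and it equals $\zeta_n/g_z+O_p(k^{-0.6}/\lambda)$. Within $O_p(1/\lambda)$ of $Q-\beta^\top z$, we have $g'=O_p(\lambda^2\pi)$. Taylor's formula now gives

$$\hat G_z-G_z=1_J\zeta_n+O_p(\pi k^{-0.6}) \tag{A.12}$$

on the sample range. Outside that range, $|\hat G_z-G_z|=\pi$, $k=O_p(1)$ and $1_J\zeta_n=O_p(\pi)$. Thus (A.12) holds on all of $(0,1)$.

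Let $K$ be the left-continuous quantile function of $\kappa(Y)$, so that $\kappa(Y)=K(V)$ almost surely. Put
$$b_D=\int_D\pi\,dK,\qquad s_n^2=\sum_{k_D\ge1}b_D^2/k_D,\qquad t_n=\sum_{k_D<1}b_D.$$
We have $B_{2^j}=\sum_{|D|<2^{-j}}b_D$, and monotonicity gives $nr_n^2\asymp\sum_{2\le2^j\le n}2^jB_{2^j}^2$. Young's inequality yields

$$r_n\asymp s_n+t_n,\qquad\sum_mB_m^2\asymp\sum_Db_D^2/|D|. \tag{A.13}$$

Since $\hat\mu-\mu=-\int(\hat G_z-G_z)\,dK$, (A.12) gives

$$\hat\mu-\mu=-\int_J\zeta_n\,dK+O_p(\rho_n),\qquad\rho_n=\int\pi k^{-0.6}\,dK, \tag{A.14}$$

where the $O_p(1)$ factor does not depend on $K$. By the Cauchy–Schwarz inequality over blocks, for $M\ge1$ and $n\ge2M$,

$$ct_n\le\rho_n\le Cr_n,\qquad\rho_n\le CM^{-0.1}r_n+B_{\lceil n/M\rceil}. \tag{A.15}$$

It remains to identify the linear term. Consider $\ell(\theta)=\int v\,d\nu+e^\top h$, where $e\in R^p$ and $\nu$ is a finite measure with compact support in $(0,1)$. Define
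$$\theta^*=(w,h^*)=\mathcal L^{-1}\big(\mathcal T\nu,(\nu(0,1),e^\top)^\top\big).$$
This lies in every $\mathcal X_\gamma$. It satisfies $\ell=\mathcal I(\theta^*,\cdot)$ and $-d(W^2w')=d\nu-(q\theta^*)_0\,dx$. Let $\mathbf P_n$ denote the sample average. By (A.4), (A.1) and $\int\bar\psi^\top\theta^*=\int Ww'$,
$$\ell(\theta_n)=-\mathbf P_n\{\phi(\epsilon)X^\top\theta^*(V)\}+\int Ww'+\int w'W'\chi_n-\int(q\theta^*)_0\chi_n/W.$$
Almost surely no $V_i$ is an atom of $\nu$, and $Ww'\chi_n$ vanishes at both endpoints. Integration by parts therefore gives
$$\int(\chi_n/W)\,d\nu=\mathbf P_n\{(Ww')(V)\}-\int Ww'-\int w'W'\chi_n+\int(q\theta^*)_0\chi_n/W.$$
Adding the two equations, we obtain

$$\ell(\theta_n)+\int(\chi_n/W)\,d\nu=\mathbf P_nS_{\theta^*}. \tag{A.16}$$

Apply this to $\ell_n(\theta)=\int_Jg_z(v-h^\top z)\,dK$, and denote its representer by $\theta_n^*$. Then $\int_J\zeta_n\,dK=\mathbf P_nS_{\theta_n^*}$. This has mean zero and variance $\sigma_n^2=\|\ell_n\|^2/n$, where $\|\cdot\|$ is the norm dual to $\mathcal I^{1/2}$. By Lemma 1(d) and (A.5),
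$$\sigma_n^2\le C\sum_{D\cap J\ne\emptyset}b_D^2/k_D\le Cr_n^2.$$
Chebyshev's inequality, (A.14) and (A.15) complete the proof. ∎

### A.3 Proof of Theorem 2

For each block $D$, choose a Lipschitz function $e_D\ge0$ that equals $1/\lambda_D$ on $D$ and its two neighbors, vanishes beyond the next block on each side, and satisfies $W|e_D'|+\lambda e_D\le C$. For $c_D\ge0$, the sum $v=\sum c_De_D$ satisfies

$$W|v'|+\lambda v\le C\sup_Dc_D,\qquad\mathcal I(v,0)\le C\sum_Dc_D^2|D|. \tag{A.17}$$

Suppose $\sup c_D\le c_0$, a small constant. Then $\varphi(t)=t+v(F(t))$ is an increasing bijection of $R$. The ratio $\varphi'(t)g(\varphi(t)-\beta^\top z)/g(t-\beta^\top z)$ lies in $[1/2,2]$, so $\tilde H=H\circ\varphi$ belongs to $\mathcal N(H)$.

The Kullback–Leibler divergence of the distribution of $(\varphi(T),Z)$ from that of $(T,Z)$ is

$$E\big[\log g(\epsilon)-\log g\{\epsilon+v(V)\}-\log\{1+(Wv')(V)\}\big]\le C\mathcal I(v,0). \tag{A.18}$$

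Here the first-order term is $-ES_{(v,0)}=0$, and the second-order term is bounded using (A.5).

Each neighbor of $D$ has length of order $1/\lambda_D$ on the scale of $T$. If $c_0$ is small and $x\in D$, every $t\in(Q(x)-c_D/\lambda_D,Q(x)]$ therefore satisfies $\varphi(t)>Q(x)$. By Lemma 1(d),
$$\mu(\tilde H)-\mu(H)=\int P\{T\le Q(x)<\varphi(T)\mid Z=z\}\,dK(x)\ge c\sum_Dc_Db_D.$$

Take $c_D=c_0b_D/(k_Ds_n)$ if $k_D\ge1$, with $0/0=0$, and $c_D=c_0$ otherwise. Then
$$c_D\le c_0,\qquad\sum c_Db_D=c_0(s_n+t_n),\qquad n\sum c_D^2|D|\le5c_0^2.$$
By (A.17), (A.18) and Pinsker's inequality, the two distributions of the sample are within total variation distance $1/2$ when $c_0$ is small. By (A.13), their means differ by at least a constant times $r_n$. Any test between them has error probabilities summing to at least $1/2$, which proves the lower bound.

For the second assertion, let $u(y)=P\{\kappa(Y)\le y\}$, so that $b_D=\int\pi(u(y))I\{u(y)\in D\}\,dy$. Define $\tilde u$ and $\tilde b_D$ likewise for $\tilde H\in\mathcal N(H)$. The logits of $G_z(u(y))$ and $G_z(\tilde u(y))$ differ by at most $\log4$. By Lemma 1(d), $u(y)$ and $\tilde u(y)$ lie a bounded number of blocks apart. Hence $\tilde b_D$ is at most a constant times the sum of $b_{D'}$ over a bounded number of nearby blocks. Now (A.13) gives $r_n(\tilde H)\le Cr_n(H)$. ∎

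### A.4 Proof of Theorem 3

**Proof of (b).** Taking $c_D=(b_D/|D|)I(k_D\ge1)$ in (A.17) shows that $\sigma_n\ge cs_n$. Under (6), (A.15) gives $\rho_n=o(r_n)$ and $t_n=o(r_n)$. Thus $\sigma_n\asymp r_n$, and
$$\hat\mu-\mu=-\mathbf P_nS_{\theta_n^*}+o_p(\sigma_n).$$

We verify Lyapunov's condition. By Lemma 3(b),
$$\|\theta_n^*\|_{0.2}\le C\max_{D\cap J\ne\emptyset}|D|^{-0.8}b_D\le Cn^{0.8}\rho_n.$$
Write $\theta_n^*=(w,h^*)$ and $\Omega=W|w'|+\lambda|w|+\lambda^2|h^*|$. Then $\Omega\le Cn\rho_n(n\omega)^{-0.2}$ by (A.3), and $\int\Omega^2\le Cn\sigma_n^2$ by (A.5). Integrating separately over $J$ and its complement gives
$$ES_{\theta_n^*}^4\le C\int\Omega^4\le Cn^3(\rho_n^2\sigma_n^2+\rho_n^4)=o(n^3\sigma_n^4).$$
Hence $(\hat\mu-\mu)/\sigma_n\to N(0,1)$.

We next compare $\hat\sigma$ with $\sigma_n$. By (A.6), $n\hat\sigma^2=\sup_{\mathcal H}\hat\ell(\theta)^2/\hat{\mathcal I}(\theta)$, where
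$$\hat\ell(\theta)=\int_{[V_{(1)},V_{(n)})}g(\hat\alpha_{nF_n}-\hat\beta^\top z)\{v(F_n)-h^\top z\}\,dK.$$
By (A.1),
$$\hat{\mathcal I}(\theta)-\mathcal I(\theta)=\int_J\{(1+W\hat v')^{-2}-1\}W^2v'^2+\theta(1/2)^\top N_{\hat\theta}(0,1)\theta(1/2)+2\int v'\{(\mathcal TN_{\hat\theta})\theta\}_0.$$
By (A.5), (A.9) and (A.11), this is $o_p(1)\mathcal I(\theta)$, uniformly in $\theta$.

Now let $\mathcal I(\theta)\le1$. Then $\lambda|v-h^\top z|\le C\omega^{-1/2}$. On the sample range, the Cauchy–Schwarz inequality and (A.2) give $\lambda|v(F_n)-v|=O_p(\omega^{-1/2}k^{-0.225})$. Also $g(\hat\alpha_{nF_n}-\hat\beta^\top z)/g_z=1+O_p(k^{-0.3})$ there. On the symmetric difference of the sample range and $J$, we have $n\omega\asymp_p1$. Therefore
$$\|\hat\ell-\ell_n\|=O_p\Big(n^{1/2}\int\pi k^{-0.725}\,dK\Big)=O_p(n^{1/2}\rho_n).$$
It follows that $\hat\sigma=\{1+o_p(1)\}\sigma_n+O_p(\rho_n)$, which proves (b).

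**Proof of (a) when (5) holds.** By (A.5) and (A.13), the functional $\ell(\theta)=\int g_z(v-h^\top z)\,dK$ is bounded on $\mathcal H$, and $\|\ell_n-\ell\|\to0$. Let $\theta^*$ be its representer and $\sigma^2=\|\ell\|^2>0$. Since (6) holds,
$$\hat\mu-\mu=-\mathbf P_nS_{\theta^*}+o_p(n^{-1/2}),\qquad n\hat\sigma^2\to\sigma^2.$$

For smooth compactly supported $v$, consider the submodel $\{A+tv(F(A)),\ \beta+th\}$. It is differentiable in quadratic mean with score $S_\theta$. Its conditional mean is
$$\mu-\int\big[G\{Q-\beta^\top z+t(v-h^\top z)\}-G_z\big]\,dK.$$
By Lemma 1, the $t$-derivative of the integrand is bounded by $Cg_ze^{C|t|\lambda}\le C\lambda\pi\omega^{-C|t|}$. For small $|t|$ this is $dK$-integrable, because $b_D=O(|D|^{1/2})$. The derivative of the mean at zero is thus $-\ell(\theta)=-E(S_{\theta^*}S_\theta)$.

By Lemma 3(a), $S_{\theta^*}$ lies in the closure of these scores. It is also orthogonal to the scores for the distribution of $Z$, on which $\mu$ does not depend. So $-S_{\theta^*}$ is the efficient influence function for this tangent space. An estimator that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23).

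**Proof of (a) when (5) fails.** Now $\sum b_D^2/|D|=\infty$. Fix $\varepsilon>0$. Taking $c_D$ proportional to $b_D/|D|$ on a large finite set of blocks, we obtain a compactly supported $v$ with $\int g_zv\,dK=1$ and $\mathcal I(v,0)\le\varepsilon$.

For fixed $u>0$, replace every $T_i$ by $\varphi(T_i)=T_i+un^{-1/2}v(V_i)$. The ranks do not change, so $\hat G_z(x)$ is replaced by $\hat G_z(x')$, where $x'=F(\varphi^{-1}(Q(x)))$. Outside a compact subset of $(0,1)$, $x'=x$. On that subset, (A.11), (A.12) and Lemma 2(b) give
$$\hat G_z(x)-\hat G_z(x')=un^{-1/2}g_zv+o_p(n^{-1/2}).$$
Hence $n^{1/2}\hat\mu$ increases by $u+o_p(1)$. By (A.18), the distribution of the sample changes by at most $Cu\varepsilon^{1/2}$ in total variation.

Since $\varepsilon$ is arbitrary, every vague subsequential limit of the distribution of $n^{1/2}(\hat\mu-\mu)$ is translation invariant. A finite translation-invariant measure on $R$ is zero, so $n^{1/2}|\hat\mu-\mu|\to\infty$ in probability. ∎

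### A.5 Proof of Theorem 4

Put $c_n=U_nP_n^+=K(1-1/n)\pi(1-1/n)$. Split the integral $\hat\mu-\mu=-\int(\hat G_z-G_z)\,dK$ at $1-M/n$, for a fixed large $M$.

By (A.11), $\lambda|\hat v-\hat h^\top z|=o_p(1)$ on $J$. Hence $1-\hat G_z=\{1+o_p(1)\}\pi(F_n)$ on $[1-M/n,1)$, where $\pi(1)=0$. The points $n(1-V_{(n-j+1)})$ converge jointly to the arrival times $\Gamma_j$ of $N$. By regular variation and Potter's bounds, the upper part of the integral, divided by $c_n$, converges in distribution to
$$\sum_j\{j^a-(j-1)^a\}(\Gamma_j^{-\xi}-M^{-\xi})_+-\xi\int_0^Mx^{a-\xi-1}dx=\xi\int_0^M\{N(x)^a-x^a\}x^{-\xi-1}dx.$$
As $M\to\infty$, this converges almost surely, by the law of the iterated logarithm and $\xi>a-1/2$.

The remaining part is the estimation error for the quantile function $\min\{K,K(1-M/n)\}$, to which Theorem 1 applies. The lower tail contributes $O(n^{-1/2})=o(c_n)$ to its value of $r_n$. Choose $\gamma\in(a-\xi,1/2)$. The upper blocks that contribute have $k_D\ge M/2$, and Potter's bounds give $b_D=O(c_nk_D^\gamma)$. By (A.13), their contribution is $O(c_nM^{\gamma-1/2})$. Letting $n\to\infty$ and then $M\to\infty$ proves the convergence.

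Finally, the limit equals $\Gamma_1^{-\xi}$ plus a function of $(\Gamma_2,\Gamma_3,\dots)$. Given the latter, $\Gamma_1$ is uniform on $(0,\Gamma_2)$. The limit therefore has an infinite moment of order $1/\xi$ and is not normal. ∎

## References

Bickel PJ, Klaassen CAJ, Ritov Y, Wellner JA. *Efficient and Adaptive Estimation for Semiparametric Models*. 1993. Johns Hopkins University Press.

Bickel PJ, Ritov Y. Local asymptotic normality of ranks and covariates in transformation models. In *Festschrift for Lucien Le Cam*. 1997:43–54. Springer.

Bingham NH, Goldie CM, Teugels JL. *Regular Variation*. 1987. Cambridge University Press.

Csörgő M, Csörgő S, Horváth L, Mason DM. Weighted empirical and quantile processes. *Annals of Probability*. 1986;14:31–85.

Dang T, Lee JCH, Song M, Valiant P. Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. 2023. arXiv:2311.12784.

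Devroye L, Lerasle M, Lugosi G, Oliveira RI. Sub-Gaussian mean estimators. *Annals of Statistics*. 2016;44:2695–2725.

Duan N. Smearing estimate: a nonparametric retransformation method. *Journal of the American Statistical Association*. 1983;78:605–610.

Hoff P, Basu S. Extended rank regression for all ordinal data. 2026. arXiv:2607.25006.

Li C, Tian Y, Zeng D, Shepherd BE. Asymptotic properties for cumulative probability models for continuous outcomes. 2022. arXiv:2206.14426.

Liu Q, Shepherd BE, Li C, Harrell FE. Modeling continuous response variables using ordinal regression. *Statistics in Medicine*. 2017;36:4316–4335.

Mason DM, Shorack GR. Necessary and sufficient conditions for asymptotic normality of L-statistics. *Annals of Probability*. 1992;20:1779–1804.

Pratt JW. Concavity of the log likelihood. *Journal of the American Statistical Association*. 1981;76:103–106.

Taylor JMG. The retransformed mean after a fitted power transformation. *Journal of the American Statistical Association*. 1986;81:114–118.

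Tong X, Gao F, Chen K, Cai D, Sun J. Maximum likelihood estimation in transformed linear regression with nonnormal errors. *Annals of Statistics*. 2019;47:1864–1892.

van der Vaart AW. *Asymptotic Statistics*. 1998. Cambridge University Press.

Wu H, Li C, Shepherd BE. Doubly robust estimators of quantile treatment effects with semiparametric cumulative probability models. 2026. arXiv:2607.27633.

Zhou XH, Lin H, Johnson E. Non-parametric heteroscedastic transformation regression models for skewed data with an application to health care costs. *Journal of the Royal Statistical Society, Series B*. 2008;70:1029–1047.
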